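# OPTIMAL RATES FOR DISCOUNTED DYNAMIC PROGRAMMING WITH SMOOTH VALUE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many states of a discounted Markov decision model on $[-1,1]^d$ must be inspected in order to solve it, when the only prior information is the smoothness of the optimal value function. Let $\alpha$ be the discount factor and $H=(1-\alpha)^{-1}$. If the value function is a polynomial of degree $m$, then $Cm^dH^{d/2}$ states determine it exactly. For large $m$, no algorithm that inspects $cm^dH^{d/2}$ states can guarantee a small relative error, even if it is adaptive and randomized. Consequently, for large $N$, the minimal error with $N$ states has order $H^{s/2}N^{-s/d}$ for Hölder smoothness $s\ge2$, and the minimal policy loss has order $H^{1+s/2}N^{-s/d}$. For analytic value functions the minimal error is $\exp(-\Theta(N^{1/d}/\sqrt H))$. These rates are attained by approximate value iteration with an averager plus a small linear correction. The lower bounds rest on perturbations of a Markov model that cannot be located by following its transitions.

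*2020 Mathematics Subject Classification.* Primary: 90C40, 65Y20; Secondary: 90C39, 41A36.

*Key words and phrases.* Markov decision processes, approximate value iteration, averagers, perturbed models, minimax lower bounds.

## 1. Introduction

Numerical methods for Markov decision processes with a continuum of states evaluate the dynamic programming operator at finitely many states, and rely on the regularity of the optimal value function $V^*$ for the rest. The standard example is the approximate value iteration (AVI) algorithm. Vega-Amaya and López-Borbón [18] single out three questions about it: (I) its convergence, (II) the error of the approximating functions, and (III) the loss of the resulting policies. They answer them for *averagers*, which are essentially the positive linear operators that fix constants (see also G. J. Gordon [6]). Their observation is that AVI with an averager is exact value iteration in a perturbed Markov model.

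Positivity has a price, known in approximation theory as saturation (DeVore [4]). An averager with $N$ nodes in dimension $d$ cannot guarantee an error of smaller order than $N^{-2/d}$, even when $V^*$ is quadratic. Polynomial and spline interpolation are more accurate, but they may make the iteration diverge (Judd and Solnick [9]). One would like to know how much of this barrier belongs to the method and how much to the control problem.

The present work answers this question. Put $H=(1-\alpha)^{-1}$. For twice differentiable $V^*$, averagers reach accuracy $\eta$ with about $H^{d/2}\eta^{-d/2}$ nodes. We show that further smoothness improves the factor $\eta^{-d/2}$ exactly as it does in function approximation, but that *no algorithm* can improve the factor $H^{d/2}$. The algorithms we allow choose states adaptively and at random, see the rewards and transition laws of all actions at each chosen state, and have unlimited computing power. For large $N$, the minimal errors with $N$ states have the following orders, with constants independent of $\alpha$.

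| Information on $V^*$ | Error of the value function | Loss of the policy |
|---|---|---|
| Hölder of order $s\ge 2$ | $H^{s/2}N^{-s/d}$ | $H^{1+s/2}N^{-s/d}$ |
| Analytic | $\exp(-\Theta(N^{1/d}/\sqrt H))$ | $H\exp(-\Theta(N^{1/d}/\sqrt H))$ |

The usual accounting, which multiplies the best approximation error by $H$, would predict $HN^{-s/d}$ in the first entry. For $s>2$ that rate is unattainable. In the analytic case the discount factor changes the exponent of the convergence rate.

Much of the earlier work on complexity places its regularity assumptions on the data. Chow and Tsitsiklis [3] obtain tight bounds for Lipschitz rewards and transition densities, and Rust [13] shows that randomization helps in that setting when the action set is finite. Belomestny [1, 2] studies simulation of the value at one state. The first paper finds the logarithm of the cost up to constant factors for Lipschitz models, and the second finds exact accuracy exponents for a fixed discount factor. Maran et al. [11] use de la Vallée Poussin means to obtain high-order rates when the dynamic programming operator preserves smoothness, with a constant exponential in the horizon. Santos and Vigo-Aguiar [14] use the smoothness of $V^*$ itself and obtain the second-order bound for piecewise linear interpolation. These works do not give the joint dependence on smoothness and horizon.

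Closer to our lower bound is the literature in which the value function lies in the span of known features. Weisz et al. [19, 20] prove exponential lower bounds for adaptive planners, using features designed for the purpose. Such bounds cannot hold for polynomials in a fixed number of variables, where the cost turns out to be linear in the number of features. Zanette [21] hides rewards in the region where a function is within a factor $\alpha$ of its maximum, and we use the same idea. His theorem concerns data fixed in advance, and he shows that adaptivity can be exponentially better on his instances.

Adaptivity is also the main difficulty here. A smooth bump in $V^*$ can be produced by a reward hidden near its peak, on a fraction $H^{-d/2}$ of its volume. However, the surrounding states must have transitions leading to the peak, and an adaptive algorithm can follow them. If we simply add decoy transitions toward all possible peaks, they change $V^*$ and destroy its smoothness. We resolve this by tying each peak to many distant ones, using set systems with small intersections like those of Nisan and Wigderson [12]. Every decoy then becomes unprofitable. The small intersections play the part that nearly orthogonal vectors play in [19].

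The upper bound is simpler and combines classical ingredients. Tsitsiklis and Van Roy [17] observed that an approximation operator of norm less than $1/\alpha$ suffices for convergence; see also Zanette et al. [22]. We obtain such an operator as the Boolean sum, in the sense of W. J. Gordon [7], of an averager and a de la Vallée Poussin mean. The quadratic gain from oversampling a Chebyshev grid goes back to Ehlich and Zeller [5].

Section 2 describes the model and the admissible algorithms. Section 3 constructs the approximation operator and the perturbed models. Section 4 contains the main theorems, and Section 5 applies them to Hölder and analytic classes. Section 6 discusses what remains open.

## 2. The discounted criterion and the minimal errors

Throughout, $X=[-1,1]^d$, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the supremum norm on $C(X)$. We write $Pu=\int u\,dP$. We fix
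$$\alpha\in[1/2,1),\qquad \varepsilon:=1-\alpha,\qquad H:=1/\varepsilon .$$
Let $\mathcal P_m$ be the space of polynomials of degree at most $m$ in each variable, and put
$$E_m(v):=\min_{p\in\mathcal P_m}\|v-p\|,\qquad \Phi_m(v):=\sum_{j\ge0}4^jE_{2^jm}(v).$$
Positive constants $c,C$ never depend on $\alpha$, $m$ or $N$.

A Markov control model $M=(X,A,\{A(x)\},R,Q)$ has a Borel action space $A$, admissible sets $A(x)$, reward $R$ and transition law $Q$. For a policy $\pi$, possibly randomized and history dependent, let
$$V_\pi(x):=E^\pi_x\sum_{k\ge0}\alpha^kR(x_k,a_k),\qquad V^*:=\sup_\pi V_\pi .$$
All models satisfy the following condition, which is Assumption 1 of [18].

**Assumption 1.** The sets $A(x)$ are nonempty and compact and depend continuously on $x$. The reward is bounded and continuous, and $Q$ is weakly continuous.

Under this condition the operator
$$Tu(x):=\max_{a\in A(x)}\Big[R(x,a)+\alpha\int u(y)\,Q(dy|x,a)\Big]$$
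is a contraction of $C(X)$ with modulus $\alpha$ and fixed point $V^*$. The maximum is attained by a measurable selector, called a $u$-greedy policy (Hernández-Lerma [8]). We use two standard consequences. If $f$ is $u$-greedy, then
$$\|V^*-V_f\|\le2\alpha H\|V^*-u\|. \tag{1}$$
Moreover, the function $\Delta(x,a):=V^*(x)-R(x,a)-\alpha\int V^*(y)Q(dy|x,a)$ is nonnegative, and telescoping gives
$$V^*(x)-V_\pi(x)=E^\pi_x\sum_{k\ge0}\alpha^k\Delta(x_k,a_k). \tag{2}$$

**Definition 2.1.** The *local data* at $x$ are $A(x)$, $R(x,\cdot)$ and $Q(\cdot|x,\cdot)$. An *$N$-algorithm* queries $N$ states in succession and receives their local data. Each query may depend on $\alpha$, the action space, the earlier answers and a random seed. The algorithm returns a function $\widehat V$ and a *controller*. The controller chooses each action, possibly at random, from the history of the controlled process and the local data at the states visited so far, including the current one. In a given model it therefore defines a policy $\pi$. All these rules are assumed measurable.

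For $\mathcal V\subset C(X)$, the minimal errors are
$$e_N^{\rm val}(\mathcal V):=\inf\sup\mathbb E\|V^*-\widehat V\|,\qquad e_N^{\rm pol}(\mathcal V):=\inf\sup\mathbb E\|V^*-V_\pi\|.$$
The infimum is over $N$-algorithms, the supremum is over models with $V^*\in\mathcal V$, and $\mathbb E$ averages over the seed.

One query at $x$ determines $Tu(x)$ for every $u$ and allows unlimited simulation of transitions from $x$. The definition thus covers value iteration, policy iteration, linear programming and simulation methods, with any approximation architecture and any rule for refining the grid.

## 3. Corrected averagers and perturbed models

**The corrected averager.** Fix positive integers $m,n$ with
$$n\ge5(d+1)^{3/2}\,m\sqrt H. \tag{3}$$
For $v\in C(X)$ put $v^\circ(\varphi):=v(\cos\varphi_1,\dots,\cos\varphi_d)$. Define $L_0v$ by interpolating $v^\circ$ multilinearly on the grid $\{0,\pi/n,\dots,\pi\}^d$. This is an averager with $(n+1)^d$ Chebyshev nodes.

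Let $W_k(\varphi):=\sum_{|j|<k}(1-|j|/k)e^{ij\varphi}\ge0$ be the Fejér kernel, and put $W:=((d+1)W_{(d+1)m}-W_m)/d$. For a function of one variable define
$$(K_1v)^\circ(\varphi):=\frac1{2n}\sum_{j=0}^{2n-1}v^\circ(j\pi/n)\,W(\varphi-j\pi/n).$$
Let $K$ be the $d$-fold tensor product of $K_1$. The *corrected averager* is
$$L:=L_0+(I-L_0)K.$$
It uses the same nodes as $L_0$.

**Lemma 3.1.** *Under (3):*

*(a) $\|L\|\le1+\varepsilon/2$;*

*(b) $Lp=p$ for all $p\in\mathcal P_m$;*

*(c) $\|v-Lv\|\le\varepsilon\,\Phi_m(v)$ for all $v\in C(X)$.*

*Proof of Lemma 3.1.* The Fourier coefficients of $W$ equal $1$ for $|j|\le m$ and vanish for $|j|\ge(d+1)m$. The mean over $2n$ equally spaced points is exact for trigonometric polynomials of degree less than $2n$, and $2n\ge(d+2)m$. Hence $K$ fixes $\mathcal P_m$, maps into $\mathcal P_{(d+1)m}$, and satisfies $\|K\|\le(1+2/d)^d<8$.

For $p\in\mathcal P_k$, Bernstein's inequality gives $\|\partial_i^2p^\circ\|\le k^2\|p\|$. Applying the error bound for linear interpolation one coordinate at a time, we obtain
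$$\|p-L_0p\|\le\frac{d\pi^2k^2}{8n^2}\|p\|. \tag{4}$$
Therefore $\|(I-L_0)K\|\le d\pi^2(d+1)^2m^2/n^2\le\varepsilon/2$, which proves (a). Part (b) follows from $I-L=(I-L_0)(I-K)$.

For (c), let $p_j$ be a best approximation of $v$ in $\mathcal P_{2^jm}$, and put $u:=v-p_0=\sum_{j\ge0}(p_{j+1}-p_j)$. Since $\|p_{j+1}-p_j\|\le2E_{2^jm}(v)$, inequality (4) yields
$$\|(I-L_0)u\|\le d\pi^2(m/n)^2\,\Phi_m(v)\le\tfrac\varepsilon2\Phi_m(v).$$
Also $\|(I-L_0)Ku\|\le\frac\varepsilon2E_m(v)$. As $v-Lv=(I-L_0)u-(I-L_0)Ku$, the result follows. $\square$

**Cells, sites and bumps.** We now construct the models for the lower bound. Fix positive integers $J,\mu$ and a number $p\in(0,1/4]$. Put
$$r:=4d,\quad \ell:=\lceil400r\sqrt H\rceil,\quad \nu:=2J\ell,\quad q:=\mu^d,\quad t:=q^{-3},$$
and assume that
$$\mu\ge H,\qquad q\ge\nu^4,\qquad 8p\nu\le\log q. \tag{5}$$
In particular $q\ge10^{14}JH$. We use this without further comment in numerical estimates.

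Let $w:=1/(2\mu^2)$ and $h:=w/\mu$. The *cells* are the $q^2$ cubes $z+[0,w]^d$ with $z\in2w\{0,\dots,\mu^2-1\}^d$. Divide them arbitrarily into $q$ *blocks* of $q$ cells each. The *sites* of a cell are the $q$ points of $z+h\{0,\dots,\mu-1\}^d$. Distinct cells are at distance at least $w$ from each other and from $o:=(-1,\dots,-1)$. For a site $y$, let $B_y$ be the open ball with center $y$ and radius $h/2$. These balls are disjoint.

Define
$$\Lambda:=\lceil144\sqrt{d\varepsilon}\,\mu^3\rceil,\qquad\rho(x,y):=\frac{\Lambda|x-y|}{6\sqrt d}.$$
Then
$$|x-y|\ge h/4\quad\Longrightarrow\quad\rho(x,y)\ge3\sqrt\varepsilon. \tag{6}$$

**Lemma 3.2.** *For each site $y$ there is a polynomial $\psi_y\in\mathcal P_{8r\Lambda}$ such that, for $x,x'\in[-2,2]^d$:*

*(a) $\psi_y(y)=1$ and $0<\psi_y(x)\le(1+\rho(x,y)^2/3)^{-r}$;*

*(b) $\psi_y(x)\ge e^{-2r\rho(x,x')}\psi_y(x')$;*

*(c) $\psi_y(x)\le q^{-4}$ if $|x-y|\ge w/4$.*

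*Proof of Lemma 3.2.* Let $G(z)=\cos(8\Lambda\arcsin z)$ be the Chebyshev polynomial of degree $8\Lambda$. Put
$$\lambda:=G(i/\Lambda)=\cosh\big(8\Lambda\operatorname{arsinh}(1/\Lambda)\big)\ge\cosh7>501,\qquad g(\rho):=\frac{\lambda-G(\rho/\Lambda)}{(\lambda-1)(1+\rho^2)}.$$
The numerator vanishes at $\rho=\pm i$, so $g$ is an even polynomial. Write $g=(1+g_1)/(1+\rho^2)$, where $g_1=(1-G(\rho/\Lambda))/(\lambda-1)$.

For $0\le\rho\le\Lambda/2$ we have $0\le1-G(\rho/\Lambda)\le\min(2,36\rho^2)$, and the derivative of $G(\rho/\Lambda)$ is at most $10$ in absolute value. Hence $0\le g_1\le\frac12\min(1,\rho^2)$ and $|g_1'|\le1$. It follows that on this interval
$$g(0)=1,\qquad0<g\le(1+\rho^2/3)^{-1},\qquad|(\log g)'|\le2.$$
Set $\psi_y(x):=g(\rho(x,y))^r$. Since $\rho(x,y)\le\Lambda/2$ on $[-2,2]^d$, parts (a) and (b) hold. If $|x-y|\ge w/4$, then $\rho\ge3\mu\sqrt\varepsilon$, so $g\le H/(3\mu^2)\le1/\mu$. This gives (c). $\square$

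We call $\psi_y$ a *bump*. By (c), a sum of at most $q$ bumps is at most $t$ at every point at distance at least $w/4$ from their centers. If the centers lie in distinct cells, the sum is at most $1+t$ throughout $[-2,2]^d$.

**Constellations.** A *constellation* in a block is an ordered $\nu$-tuple of its sites, lying in distinct cells.

**Lemma 3.3.** *Each block has a list of $q^3$ constellations such that:*

*(a) any two of them occupy at most $12$ common cells;*

*(b) every set of at most $pq^2$ sites is disjoint from at least a fraction $1/(2\sqrt q)$ of them.*

*Proof of Lemma 3.3.* Draw $q^3$ constellations independently and uniformly. A given pair has $13$ or more common cells with probability at most $\binom\nu{13}(\nu/q)^{13}\le q^{-13/2}$. Thus (a) fails with probability at most $q^{-1/2}$.

Fix a set $Z$ of at most $pq^2$ sites. Given its predecessors, each site of a random constellation is uniform on at least $q^2/2$ sites. So the constellation avoids $Z$ with probability at least $(1-2p)^\nu\ge e^{-4p\nu}\ge q^{-1/2}$. By Chernoff's inequality and a union bound over $Z$, property (b) fails with probability at most $2^{q^2}\exp(-q^{5/2}/8)$. The two failure probabilities sum to less than one. $\square$

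Fix these lists. Cut each listed constellation into $2J$ *strands* of $\ell$ sites, labelled $(j,i)$ with $1\le j\le J$ and $i\in\{0,1\}$. We call $j$ the *layer* of the strand, and its first site $y_{j,i}$ its *head*.

A *configuration* $\omega$ assigns to each block $b$ either $\omega_b=\emptyset$ or a pair $\omega_b=(\theta,\sigma)$, where $\theta$ is a listed constellation and $\sigma\in\{0,1\}^J$. In the second case the block is *occupied*, and the strands $(j,\sigma_j)$ of $\theta$ and their sites are *active*. Let $\Omega$ be the finite set of configurations and $\Gamma(\omega)$ the set of active strands. Define
$$v_\emptyset:=0,\qquad v_{(\theta,\sigma)}:=Ht+\sum_{y\text{ active in }(\theta,\sigma)}\psi_y,\qquad V_\omega:=\sum_bv_{\omega_b}.$$
Active sites lie in distinct cells. Hence, on $[-2,2]^d$,
$$0\le V_\omega\le1+q(H+1)t\le2. \tag{7}$$

Let $U_\gamma$ be the uniform distribution on a strand $\gamma$. Fix a continuous function $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/4]$ and $0$ on $[1/2,\infty)$. If $|x-y|<w/2$ for a site $y$ of a strand $\gamma\in\Gamma(\omega)$, then $y$ is unique, and we put
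$$P_\omega(\cdot|x):=\chi\,\big[e^{-2r\rho}\delta_y+(1-e^{-2r\rho})U_\gamma\big]+(1-\chi)\delta_o, \tag{8}$$
where $\chi=\chi(|x-y|/w)$ and $\rho=\rho(x,y)$. For all other $x$, put $P_\omega(\cdot|x):=\delta_o$. Finally, for any probability measure $P$ on $X$, let
$$Q_\omega[P]:=\big(1-16t|\Gamma(\omega)|\big)P+16t\sum_{\gamma\in\Gamma(\omega)}U_\gamma . \tag{9}$$
Here $16t|\Gamma(\omega)|\le16J/q^2\le1/q$. The small second term in (9) and the constants $Ht$ absorb the tails of the polynomial bumps.

The next lemma is the central estimate. Given $\omega,\omega'\in\Omega$ and a block $b$, let $\Gamma$ be the set of strands in that block that are active in $\omega$ but not in $\omega'$. Define $\Gamma'$ with the roles exchanged. Let $F$ and $F'$ be the sums of the bumps centered at the sites of $\Gamma$ and $\Gamma'$, respectively.

**Lemma 3.4.** *The function $u:=v_{\omega_b}-v_{\omega'_b}$ satisfies $u(x)\le\alpha Q_\omega[P]u$ in each of the following cases:*

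*(a) $F(x)\le t$ and $PF'\le t$;*

*(b) $P=P_\omega(\cdot|x)$, and $x$ is at distance at least $h/4$ from every site of $\Gamma$.*

*Proof of Lemma 3.4.* We may assume $\omega_b\ne\omega_b'$. A strand in $\Gamma(\omega)\setminus\Gamma$ either lies in another block or belongs to the constellation of $\omega'_b$. In both cases it shares no cell with $\Gamma'$. Hence
$$F'\le t\quad\text{at }o\text{ and on every strand in }\Gamma(\omega)\setminus\Gamma. \tag{10}$$
By Lemma 3.3(a), a strand in $\Gamma$ shares at most $12$ cells with $\Gamma'$. With $\kappa:=12/\ell\le\sqrt\varepsilon/(32r)$, this gives
$$F\ge1\text{ on }\gamma\quad\text{and}\quad U_\gamma F'\le\kappa+t\qquad(\gamma\in\Gamma). \tag{11}$$
By (10), case (b) reduces to case (a) whenever $x$ is at distance at least $w/2$ from every site of $\Gamma$.

Suppose first that $\omega_b=\emptyset$. Then $\Gamma$ is empty, we are in case (a), and $u=-Ht-F'$. By (10), $Q_\omega[P]F'\le t$. Therefore
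$$\alpha Q_\omega[P]u\ge-\alpha(H+1)t\ge-Ht\ge u(x).$$

Now suppose that $\omega_b\neq\emptyset$. Then $\Gamma$ is nonempty, and $u=u_0+F-F'$ with a constant $u_0\in\{0,Ht\}$. Put $\alpha':=\alpha(1-16t|\Gamma(\omega)|)\ge\alpha^2$. We claim that
$$(F-F')(x)\le\alpha'P(F-F')+3t. \tag{12}$$
This is immediate in case (a). It remains to treat case (b) with $h/4\le|x-y|<w/2$ for some $y\in\gamma\in\Gamma$. Use the notation of (8). Lemma 3.2(b) gives $e^{-2r\rho}F'(y)\le F'(x)$. Together with (10) and (11), this yields
$$PF\ge\chi,\qquad PF'\le F'(x)+\chi\kappa(1-e^{-2r\rho})+t. \tag{13}$$
By (6), $(1+\rho^2/3)^{-1}\le(1+3\varepsilon)^{-1}\le\alpha$. Since $r\ge3$, Lemma 3.2(a) gives $\psi_y(x)\le\alpha^2(1+\rho^2/3)^{-1}$. Consequently
$$\alpha^2-\psi_y(x)\ge\frac{\alpha^2\rho^2}{3+\rho^2}\ge\frac{\min(1,\rho^2)}{16}\ge\frac{\sqrt\varepsilon}{16}\min(1,\rho)\ge\kappa(1-e^{-2r\rho}).$$
Combining this with (13), we get
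$$\alpha'P(F-F')\ge\chi\psi_y(x)-F'(x)-t.$$
By Lemma 3.2(c), $\chi\psi_y(x)\ge\psi_y(x)-t\ge F(x)-2t$. This proves (12).

Finally, (10) and (11) give
$$\sum_{\gamma\in\Gamma(\omega)}U_\gamma(F-F')\ge1-\kappa-t|\Gamma(\omega)|\ge\tfrac12 .$$
From (9) and (12) we conclude that $\alpha Q_\omega[P]u-u(x)\ge-\varepsilon u_0-3t+8\alpha t\ge0$. $\square$

**The perturbed models $M_\omega$.** At every state the action set is $\Omega$, so an action $a$ can be read as a guess of the configuration. For a probability measure $P$ and a nonempty set $\Omega'\subset\Omega$, put
$$\mathcal R(x,P,\Omega'):=\min_{\omega'\in\Omega'}\big[V_{\omega'}(x)-\alpha PV_{\omega'}\big]. \tag{14}$$
The *reference data*, which do not depend on $\omega$, are
$$Q^0(\cdot|x,a):=Q_a[P_a(\cdot|x)],\qquad R^0(x,a):=\mathcal R\big(x,Q^0(\cdot|x,a),\Omega\big).$$

The model $M_\omega$ uses the reference data except on the balls $B_y$ with $y\in\theta$, where $\omega_b=(\theta,\sigma)$ ranges over the occupied blocks. On such a ball define $Q^1$ and $\Omega^1$ as follows.

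- If $y$ is a head in a layer $j<J$, let $i(a)$ be bit number $j+1$ of $a_b$, with $i(a):=0$ if $a_b=\emptyset$. With $y_{j+1,0},y_{j+1,1}$ denoting heads of $\theta$, put
$$Q^1(\cdot|x,a):=Q_a[\delta_{y_{j+1,i(a)}}],\qquad\Omega^1:=\{\omega':\omega'_b=(\theta,\sigma')\text{ with }\sigma'_j=\sigma_j\}.$$
- For any other $y\in\theta$, put $Q^1:=Q^0$ and $\Omega^1:=\{\omega':\omega'_b=\omega_b\}$.

In both cases let $R^1(x,a):=\mathcal R(x,Q^1(\cdot|x,a),\Omega^1)$. The data of $M_\omega$ on $B_y$ are
$$(R,Q):=\chi_1\,(R^1,Q^1)+(1-\chi_1)(R^0,Q^0),\qquad\chi_1:=\chi(|x-y|/h).$$
The special treatment of heads is needed only for the bound on policies. If $J=1$, all the models have the same transition law $Q^0$.

**Proposition 1.** *The model $M_\omega$ has a continuous reward with $|R|\le2$, and its transition law is continuous in total variation. Moreover:*

*(a) its optimal value function is $V_\omega$;*

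*(b) if $x\in B_y$ for a site $y$ of the constellation of an occupied block $b$, then the local data at $x$ are determined by $x$ and $\omega_b$; at all other states they are the reference data;*

*(c) let $\omega_b=(\theta,\sigma)$, and let $x$ be a head of $\theta$ in a layer $j<J$. The local data at $x$ depend on $\sigma$ only through $\sigma_j$. Under action $a$ the next state is $y_{j+1,i(a)}$ with probability at least $1-1/q$. If $i(a)\ne\sigma_{j+1}$, then $\Delta(x,a)\ge1/4$.*

*Proof of Proposition 1.* The continuity statements, part (b), and the first two assertions of (c) follow from the construction. The bound on $R$ follows from (7).

(a) Since $\omega$ belongs to both $\Omega$ and $\Omega^1$, definition (14) gives $R+\alpha QV_\omega\le V_\omega$ for every state and action. It suffices to prove equality for the action $a=\omega$, because then $TV_\omega=V_\omega$. Thus we must show that, for this action, the minimum in (14) is attained at $\omega'=\omega$ whenever the corresponding data have positive weight.

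The reference data have positive weight only at states at distance at least $h/4$ from all active sites. At such states, summing Lemma 3.4(b) over the blocks gives
$$(V_\omega-V_{\omega'})(x)\le\alpha\int(V_\omega-V_{\omega'})(z)\,Q^0(dz|x,\omega)\qquad(\omega'\in\Omega),$$
as required.

Next let $x\in B_y$ with $y\in\theta$ and $\omega_b=(\theta,\sigma)$, and let $\omega'\in\Omega^1$. If $y$ is not a head in a layer below $J$, then block $b$ contributes nothing to $V_\omega-V_{\omega'}$, and Lemma 3.4(b) applies to every other block.

If $y$ is a head in a layer $j<J$, apply Lemma 3.4(a) to each block, with $P=\delta_{y_{j+1,\sigma_{j+1}}}$. Since $\sigma'_j=\sigma_j$, the cell of $y$ contains no site of $\Gamma$, so $F(x)\le t$. The cell of $y_{j+1,\sigma_{j+1}}$ contains no site of $\Gamma'$, so $PF'\le t$. Summing over the blocks proves (a).

(c) Let $\omega'\in\Omega^1$ be obtained from $\omega$ by flipping $\sigma_{j+1}$. Then $V_\omega-V_{\omega'}=F-F'$, and by (a) and (14),
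$$\Delta(x,a)\ge(F-F')(x)+\alpha\int(F'-F)(z)\,Q^1(dz|x,a).$$
We have $F'(x)\le t$, and $F\le2$ everywhere. If $i(a)\neq\sigma_{j+1}$, then $F'-F\ge1-t$ at $y_{j+1,i(a)}$. Hence
$$\Delta(x,a)\ge-t+\tfrac12\big[(1-1/q)(1-t)-2/q\big]\ge\tfrac14.\qquad\square$$

## 4. Bounds for the AVI algorithm and for arbitrary algorithms

The first theorem answers questions (I)–(III) for the corrected averager.

**Theorem 4.1.** *Assume (3). Let $\widetilde V_0\in C(X)$ and $\widetilde V_{k+1}:=LT\widetilde V_k$. For every model satisfying Assumption 1:*

*(a) $LT$ is a contraction with modulus at most $(1+\alpha)/2$, and its fixed point $\widetilde V$ is determined by the local data at the $(n+1)^d$ nodes;*

*(b) $\|V^*-\widetilde V\|\le2H\|V^*-LV^*\|\le\min\{2\Phi_m(V^*),\,5HE_m(V^*)\}$;*

*(c) every $\widetilde V_k$-greedy policy $f$ satisfies*
$$\|V^*-V_f\|\le4H\,\Phi_m(V^*)+4H^2\|\widetilde V_{k+1}-\widetilde V_k\|.$$
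*In particular, if $V^*\in\mathcal P_m$, then $\widetilde V=V^*$ and every $\widetilde V$-greedy policy is optimal.*

The second theorem, which is the main result, shows that the number of nodes cannot be reduced in order. Let
$$\mathcal U_m:=\{v\in\mathcal P_m:\ 0\le v\le1\text{ on }[-2,2]^d\}.$$

**Theorem 4.2.** *There is a constant $C=C(d)$ such that the following holds whenever*
$$N\ge CH^{3d+18}\qquad\text{and}\qquad m\ge C\,H^{-1/2}(N/\tau)^{1/d}.$$

*(a) If $\tau=\min\{1,H^{-1/2}\log N\}$, then $e_N^{\rm val}(\mathcal U_m)\ge1/16$.*

*(b) If $\tau=\min\{1,H^{-3/2}\log N\}$, then $e_N^{\rm pol}(\mathcal U_m)\ge H/128$.*

*Both bounds hold already for models with a finite action set, $|R|\le1$, and a transition law continuous in total variation. Part (a) holds even if the transition law is known in advance.*

**Remark 1.** For fixed $\alpha$ and large $N$ we have $\tau=1$. Hence, for large $m$, the minimal errors on $\mathcal U_m$ are at least $1/16$ and $H/128$ when $N\le c\,m^dH^{d/2}$. By Theorem 4.1 they vanish when $N\ge Cm^dH^{d/2}$. The constants depend only on $d$.

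**Remark 2.** The correction preserves the bounds of [18] in terms of the model data. If $f$ is an optimal stationary policy, with reward $R_f$ and transition law $Q_f$, then $V^*=R_f+\alpha Q_fV^*$. Theorem 4.1(b) therefore gives
$$\|V^*-\widetilde V\|\le2H\|R_f-LR_f\|+2\alpha H^2\sup|R|\,\sup_x\|Q_f(\cdot|x)-LQ_f(\cdot|x)\|_{TV}.$$
Up to a factor $2$, this is the bound of [18, Theorem 4.2(b)], now for an operator that reproduces all of $\mathcal P_m$.

*Proof of Theorem 4.1.* By Lemma 3.1(a), $LT$ has modulus at most $\alpha(1+\varepsilon/2)\le1-\varepsilon/2$. Also, $LTu$ involves $Tu$ only at the nodes. This proves (a). For every $u\in C(X)$, the contraction property gives
$$\|u-\widetilde V\|\le2H\|u-LTu\|. \tag{15}$$
Taking $u=V^*$ gives the first inequality in (b). The second follows from Lemma 3.1(c) and from $\|V^*-LV^*\|\le(1+\|L\|)E_m(V^*)$. Taking $u=\widetilde V_k$ in (15), we obtain
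$$\|V^*-\widetilde V_k\|\le2\Phi_m(V^*)+2H\|\widetilde V_{k+1}-\widetilde V_k\|.$$
Part (c) now follows from (1). $\square$

*Proof of Theorem 4.2.* We bound the average error over a random model $M_\omega$.

*Step 1: choice of parameters.* Take $J=1$ for (a) and $J=\lceil H\rceil+1$ for (b). In both cases there is $C_1=C_1(d)\ge1$ such that $\nu\tau\le C_1\log N$ and $\nu\le C_1H^{3/2}$. Put
$$p:=\frac\tau{24C_1},\qquad\mu:=\big\lceil(6N/p)^{1/(3d)}\big\rceil .$$
Then
$$N\le pq^3/6. \tag{16}$$
In particular $q^3\ge N$, so $8p\nu\le\frac13\log N\le\log q$. The other two conditions in (5) follow from $N\ge CH^{3d+18}$. Since $\sqrt\varepsilon\mu^3\ge1$, the degree $8r\Lambda$ is at most a constant depending on $d$ times $H^{-1/2}(N/\tau)^{1/d}$. For large $C$ it is at most $m$, and then $V_\omega/2\in\mathcal U_m$ by (7).

Halving the rewards halves all value functions. It therefore suffices to prove the lower bounds $1/8$ and $H/64$ for the family $\{M_\omega\}$.

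Choose $\omega$ at random with independent blocks. Each block is empty with probability $1/2$, and otherwise $\theta$ and $\sigma$ are independent and uniform. The worst-case error is at least the average error. By conditioning on the seed, we may assume that the queries and the output are deterministic functions of the answers.

*Step 2: an occupied block escapes detection.* We give the algorithm more informative answers. If a query lies in $B_y$ for a site $y$ of the constellation of an occupied block $b$, we reveal $\omega_b$ and call the block *discovered*. Otherwise we report only that this did not happen. By Proposition 1(b), the local data can be computed from these answers.

Fix a complete transcript. Let $Z_b$ be the set of sites $y$ of block $b$ such that $B_y$ contains a query. The configurations that produce this transcript form a product set. On each discovered block, $\omega_b$ is prescribed. Each undiscovered block is either empty or has a constellation disjoint from $Z_b$, with $\sigma$ unrestricted.

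The blocks are therefore conditionally independent given the transcript. An undiscovered block is empty with conditional probability $1/(1+\beta_b)$, where $\beta_b$ is the fraction of listed constellations that avoid $Z_b$.

The balls $B_y$ are disjoint, so $\sum_b|Z_b|\le N$. By (16), at most $q/6$ blocks have $|Z_b|>pq^2$. By Hoeffding's inequality, with probability at least $1-e^{-q/18}$ at least $q/3$ blocks are empty, and empty blocks are never discovered. So, with at least this probability, Lemma 3.3(b) shows that the transcript has $q/6$ or more undiscovered blocks with $\beta_b\ge1/(2\sqrt q)$. Given any such transcript, the probability that all of them are empty is at most
$$\big(1+1/(2\sqrt q)\big)^{-q/6}\le e^{-\sqrt q/24}.$$
Hence, with probability at least $1/2$, some occupied block is undiscovered.

On this event let $b$ be the first such block, with $\omega_b=(\theta,\sigma)$. Condition on the transcript, on $b$, on $\theta$, and on all the other blocks. The output of the algorithm is now fixed, while $\sigma$ remains uniform on $\{0,1\}^J$. It suffices to show that the conditional expected errors are at least $1/4$ and $H/32$, respectively.

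*Step 3: values.* Here $J=1$. The two equally likely functions $V_\omega$ differ by at least $1-t$ at the head $y_{1,0}$. The conditional expected error of $\widehat V$ is therefore at least $(1-t)/2\ge1/4$. This proves (a).

*Step 4: policies.* Run the controller from $x_0=y_{1,0}$. For $0\le k\le J-2$, let $D_k$ be the event that $x_l$ is a head of $\theta$ in layer $l+1$ for every $l\le k$. By Proposition 1(c), $D_k$ has probability at least $1-J/q\ge1/2$.

On $D_k$, all local data met up to time $k$ depend on $\sigma$ only through $\sigma_1,\dots,\sigma_{k+1}$. Thus, for each $i\in\{0,1\}$, the probability of $D_k\cap\{i(a_k)=i\}$ given $\sigma$ does not depend on $\sigma_{k+2}$. Averaging over $\sigma$, the event $D_k\cap\{i(a_k)\ne\sigma_{k+2}\}$ has probability at least $1/4$. On this event $\Delta(x_k,a_k)\ge1/4$. By (2), the conditional expected loss at $x_0$ is at least
$$\frac1{16}\sum_{k=0}^{J-2}\alpha^k=\frac H{16}\big(1-\alpha^{J-1}\big)\ge\frac H{32},$$
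because $\alpha^{J-1}\le\alpha^H\le e^{-1}$. This proves (b). $\square$

## 5. Hölder and analytic value functions

Let $s\ge2$, and let $l$ be the largest integer strictly less than $s$. Denote by $\mathcal H^s$ the set of functions on $X$ whose partial derivatives of order at most $l$ are bounded by $1$, and whose derivatives of order $l$ are Hölder continuous with exponent $s-l$ and constant $1$.

For $\varrho>1$, consider the region bounded by the ellipse with foci $\pm1$ whose semiaxes sum to $\varrho$. Denote by $\mathcal A_\varrho$ the set of real functions on $X$ that extend holomorphically, with modulus at most $1$, to the product of $d$ such regions.

We use the following classical facts (see Lorentz [10], Timan [15] and Trefethen [16]). The constants depend only on $d$ and on $s$ or $\varrho$. Jackson's theorem and the geometric decay of Chebyshev coefficients give
$$E_m(v)\le Cm^{-s}\quad(v\in\mathcal H^s),\qquad E_m(v)\le C\varrho^{-m}\quad(v\in\mathcal A_\varrho). \tag{17}$$
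For $v\in\mathcal U_m$, Bernstein's interior inequality bounds the derivatives of order $j$ on $X$ by $C_jm^j$. Bernstein's growth inequality, applied in each variable, bounds $|v|$ by $\varrho^{dm}$ on the product of the elliptic regions. Hence
$$c\,m^{-s}\,\mathcal U_m\subset\mathcal H^s,\qquad\varrho^{-dm}\,\mathcal U_m\subset\mathcal A_\varrho. \tag{18}$$

**Theorem 5.1.** *Let $s\ge2$ and $\varrho>1$. There are constants $c,C>0$, depending only on $d$, $s$ and $\varrho$, such that for every $\alpha\in[1/2,1)$:*

*(a) if $\log N\ge C\sqrt H$, then*
$$c\,H^{s/2}N^{-s/d}\le e_N^{\rm val}(\mathcal H^s)\le C\,H^{s/2}N^{-s/d},$$
$$\exp\big(-CN^{1/d}/\sqrt H\big)\le e_N^{\rm val}(\mathcal A_\varrho)\le\exp\big(-cN^{1/d}/\sqrt H\big);$$

*(b) if $\log N\ge CH^{3/2}$, the same inequalities hold with $e_N^{\rm pol}/H$ in place of $e_N^{\rm val}$.*

*The upper bounds are attained by the AVI algorithm on a fixed grid, with a greedy policy.*

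*Proof of Theorem 5.1.* Put $m_*:=N^{1/d}/\sqrt H$. Taking $C$ large ensures that $m_*$ exceeds any prescribed constant, that $N$ satisfies the size condition of Theorem 4.2, and that $\tau=1$.

For the upper bounds, take $n=\lfloor N^{1/d}\rfloor-1$ and the largest $m$ allowed by (3). Then $m\ge cm_*$. By (17), $\Phi_m\le Cm^{-s}$ on $\mathcal H^s$ when $s>2$, and $\Phi_m\le C\varrho^{-m}$ on $\mathcal A_\varrho$. Theorem 4.1(b) gives the bounds for values. When $s=2$, use $L_0$ in place of $L$. For $v\in\mathcal H^2$ the gradient of $v^\circ$ has a Lipschitz constant depending only on $d$, so $\|v-L_0v\|\le Cn^{-2}$. The fixed point of the $\alpha$-contraction $L_0T$ is then within $CHn^{-2}$ of $V^*$. In all cases the bounds for policies follow from (1).

For the lower bounds, apply Theorem 4.2 with $m=\lceil Cm_*\rceil$ and multiply the rewards by the factors in (18). Both errors scale by the same factor. Since $m_*$ is large, the constant prefactors in the analytic case can be absorbed into the exponents. $\square$

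**Remark 3.** As $\eta\to0$, the number of states needed to compute $V^*\in\mathcal H^s$ within $\eta$ has order $H^{d/2}\eta^{-d/s}$. For an $\eta$-optimal policy the order is $H^{d/2}(H/\eta)^{d/s}$.

**Remark 4.** Averagers are thus optimal among all algorithms for $s=2$, and no averager with a fixed set of nodes is optimal for $s>2$. Indeed, some $z\in X$ is at distance at least $cN^{-1/d}$ from all $N$ nodes. Let every state be absorbing, with reward $\varepsilon|x-z|^2$, so that $V^*(x)=|x-z|^2$. By positivity, the limit of the AVI algorithm is at least $c^2N^{-2/d}$ everywhere, whereas $V^*(z)=0$.

## 6. Concluding remarks

The second-order limitation of averagers has two parts. Its effect on the accuracy exponent disappears once the norm of the operator may exceed one by $(1-\alpha)/2$. Its effect on the horizon belongs to the control problem. Asymptotically, $N$ inspected states reveal as much about a smooth value function as about $(1-\alpha)^{d/2}N$ direct evaluations of that function would.

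Three questions remain open. First, our bounds match up to constants only when $\log N\ge C\sqrt H$ for values, and when $\log N\ge CH^{3/2}$ for policies. Throughout the larger range $N\ge CH^{3d+18}$, they determine the number of states up to the factor $1/\tau$, which is at most $\sqrt H$ for values and $H^{3/2}$ for policies. We do not know whether adaptivity can gain this factor. Second, the models $M_\omega$ have many actions. The algorithm sees all of them at no cost, but the proof does not apply to an action set of fixed size. Third, our errors are uniform over the initial state, and the sharp rate at one prescribed state may be different.
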